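# Small Misspecification and the Long-Run Play of Patient Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies forward-looking Bayesian players who take hidden actions and learn from public signals. Actions, signals and subjective models are finite, and public randomization is available. We assume generic conditions on the models, at least two models in each prior, and a full-dimensionality condition on payoffs. We show that for almost every true signal structure, however close to one of the models, every distribution over action profiles is approximately the long-run action frequency of a pure Markov perfect equilibrium, once players are patient enough. So long-run play need not be a Berk-Nash equilibrium, and it need not even be individually rational. We also find how much patience is needed in pure public equilibria, not necessarily Markov, when players share a set of models. Let the truth lie at distance $\varepsilon$ from one of the models in a generic direction, and let $\varepsilon\to0$ while the discount factor $\delta\to1$. The attainable outcomes are exactly the individually rational ones (relative to the pure minimax) if $\varepsilon^2/(1-\delta)\to0$, and all outcomes if $\varepsilon^2/(1-\delta)\to\infty$.

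**JEL Codes:** C73, D83, D90

**Keywords:** model misspecification, learning, Markov perfect equilibrium, Berk-Nash equilibrium, folk theorem, individual rationality

## 1 Introduction

Long-term relationships are run on imperfect statistical models. Partners infer effort from output, cartel members infer cheating from prices, and the parties to an environmental agreement infer compliance from pollution readings. None of them has the distribution of these signals exactly right. The literature on misspecified learning offers a prediction for such situations: if behavior settles down, it is a Berk-Nash equilibrium, in which each agent takes a static best reply under the model that best fits the data (Esponda and Pouzo, 2016).

Murooka and Yamamoto (2023) study this problem for players who reason about each other's learning. They find that a small misspecification has a small effect when it is common knowledge, but can have a large effect when players are unaware of their disagreement. Their players are myopic. They argue that the conclusions extend to forward-looking players who condition only on their beliefs, that is, who play a Markov perfect equilibrium.

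This paper shows that for patient players in finite games, the answer is very different. Under generic conditions on the models and a full-dimensionality condition on payoffs, an arbitrarily small generic misspecification makes *every* long-run outcome possible, even in Markov perfect equilibrium. Neither unawareness nor disagreement is needed. The players may share a prior, predict each other's actions perfectly, and learn the model closest to the truth.

Section 2 provides two benchmarks. The first is a simple example in which a Markov perfect equilibrium keeps long-run play away from the unique Berk-Nash equilibrium. The second is a restriction that survives repeated-game incentives: a player who learns a correct model earns at least her minimax payoff in the long run. If her model is at Kullback-Leibler divergence $D$ from the truth, she loses at most $4\sqrt{D/(1-\delta)}$ relative to this bound (Proposition 1).

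Section 3 contains the main result, Proposition 2. Take any compact set of true signal structures that the models cannot explain, and assign to each of them, continuously, a target distribution over action profiles. A single Markov perfect equilibrium approximately delivers the target of whichever structure is true. Meanwhile, after every history, the players expect approximately a prespecified feasible and individually rational payoff. In a prisoner's dilemma, for instance, one player can cooperate almost always while the other defects almost always, and yet she never stops expecting nearly the payoff of mutual cooperation.

The mechanism is betting through continuation payoffs. A player accepts a low payoff today because her promised future payoff rises in expectation. The equilibrium adds to this promise a bet on the public signal that she regards as fair and cannot influence. If her model is slightly wrong and the stakes are large, she loses the increase on average, and the promise never comes due.

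Propositions 3 and 4 show that for public equilibria, the bound in Proposition 1 has the right order. A misspecification of size $\varepsilon$ leaves the limit set of long-run outcomes unchanged when $\varepsilon^2\ll1-\delta$, and removes every restriction when $\varepsilon^2\gg1-\delta$.

The proof builds on the ex-post equilibria of Fudenberg and Yamamoto (2010). Their strategies cannot be used directly, because continuation payoffs depend on the order of past observations, while a posterior records only how often each observation occurred. We show that these counts can store a finite memory, and that the memory can be updated without disturbing incentives. A by-product is a folk theorem in Markov perfect equilibria for correctly specified learners.

## 2 Benchmarks

### 2.1 Setup

There are $n\ge2$ players with a common discount factor $\delta\in(0,1)$. In each period they observe a sunspot drawn uniformly from $[0,1)$. Each player $i$ then chooses a hidden action $x_i$ from a finite set $X_i$ with $|X_i|\ge2$, and all observe a signal $y$ in a finite set $Y$. Player $i$'s payoff is $u_i(x_i,y)\in[0,1]$. Let $X=\prod_iX_i$. Discounted payoffs are normalized by $1-\delta$.

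A *signal structure* $q$ assigns a full-support distribution $q(x)=q(\cdot|x)$ on $Y$ to each $x\in X$. Expected payoffs and pure minimax payoffs are

$$U_i(x,q)=\sum_yq(y|x)u_i(x_i,y),\qquad m_i(q)=\min_{x_{-i}}\max_{x_i}U_i(x,q).$$

We extend $U_i$ linearly to $\triangle X$. The true structure is $q^*$. The players do not know it, and consider a finite set $\Theta$ of *models*, each with a signal structure $q_\theta$.

Each player has a prior over $\Theta$. We allow the model hierarchies of Murooka and Yamamoto (2023), in which a player may attribute a wrong prior to an opponent, may be wrong about the prior that the opponent attributes to her, and so on. Let $\Theta_i$ be the union of the supports of all priors held by or attributed to player $i$, and let $\Theta=\bigcup_i\Theta_i$.

A *strategy profile* $s$ is always pure and public: it maps past signals and past and current sunspots to an action profile. *Date* $t$ is the moment at which $t$ periods have been played. Let $N^t(x,y)$ be the number of these periods in which $x$ was prescribed and $y$ was observed. A prior $\mu$ leads to the public posterior

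$$\mu^t(\theta)\ \propto\ \mu(\theta)\prod_{x,y}q_\theta(y|x)^{N^t(x,y)}.\tag{1}$$

The *action frequency* is $\sigma^t(x)=\sum_yN^t(x,y)/t$. We write $\|\cdot\|$ for the $\ell^1$ norm and $|\cdot|$ for the Euclidean norm.

When priors are common knowledge, $s$ is an *equilibrium* if after every public history, each $s_i$ is a best reply to $s_{-i}$ given player $i$'s posterior. All deviations are allowed, including those that use private information.

A profile $s$ is an *ex-post equilibrium* if after every public history, $s_i$ is a best reply to $s_{-i}$ under every $\theta\in\Theta_i$. It is *strict* if every one-shot deviation is strictly worse under every such $\theta$. An ex-post equilibrium is an equilibrium whatever the hierarchies are, since every real or imagined version of player $i$ is willing to use $s_i$.

An equilibrium is *Markov perfect* if for each prior in the hierarchies, the prescribed profile is a function of the posterior (1) and the current sunspot. This function is defined on the posteriors that some public history generates. Since actions are hidden and signals have full support, no deviation can lead to another public posterior.

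### 2.2 Application: An Environmental Problem

Two players choose low or high production, $x_i\in\{0,1\}$. The environment is bad with probability $\theta+0.3(x_1+x_2)$, and good otherwise. The common prior on $\theta\in\{0.05,0.15\}$ is uniform, and one of these values is true. Up to scaling, player $i$ receives $x_i/3$, plus $1$ if the environment is good. High production is dominant under both models, with a gain of $1/30$. So it is the only Berk-Nash equilibrium.

Suppose that the players start with low production and both switch their action after every bad signal. The values of the two phases satisfy

$$V_{\rm low}-V_{\rm high}=\frac{(1-\delta)\,4/15}{1-\delta(0.4-2\theta)}\ \ge\ (1-\delta)\frac4{15}.$$

A deviation in the low phase gains $(1-\delta)/30$ and costs at least $0.08\,\delta(1-\delta)$. A deviation in the high phase loses today and delays the return to the low phase. So this is a strict ex-post equilibrium for $\delta\ge1/2$.

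It is also Markov perfect. In the low phase, the posterior odds of $\theta=0.15$ are multiplied by $3$ after a bad signal and by $17/19$ after a good one. In the high phase the factors are $15/13$ and $5/7$. Hence the exponent of $3$ in the odds is the number of past bad signals, and the players produce little exactly when it is even. Using this rule at all positive rational odds, and high production at all other beliefs, gives an equilibrium starting from every belief, without sunspots.

The players learn $\theta$, and the long-run frequency of low production is $13/14$ or $5/6$. So the statement at the end of Appendix A.3.2 of Murooka and Yamamoto (2023), that identifiability and Markov perfection force the limiting action frequency to be a generalized Berk-Nash equilibrium, needs a further restriction on strategies. Their results for myopic players are unaffected.

### 2.3 Individual Rationality in the Long Run

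The example suggests that the relevant restriction on forward-looking players is individual rationality. Let

$$D_\theta(x)=\sum_yq^*(y|x)\log\frac{q^*(y|x)}{q_\theta(y|x)}.$$

**Proposition 1.** *Let priors be common knowledge. Suppose that the support of player $i$'s prior contains a model $\theta$ with $D_\theta(x)<D_{\theta'}(x)$ for every $x$ and every other $\theta'$ in the support. Let $D=\max_xD_\theta(x)$. Then in every equilibrium, almost surely under $q^*$,*

$$\liminf_{t\to\infty}U_i(\sigma^t,q^*)\ \ge\ m_i(q^*)-4\sqrt{\frac D{1-\delta}}.$$

When $D=0$, long-run payoffs are individually rational for every discount factor. When $D>0$, the bound becomes empty as $\delta\to1$. We show next that no other restriction takes its place.

## 3 Patient Players under Misspecification

### 3.1 Assumptions

Let $I=\{(i,\theta):\theta\in\Theta_i\}$. For $\iota=(i,\theta)$, let $S_\iota(x)\subseteq\mathbb R^Y$ be the span of the vectors $q_\theta(x_i',x_{-i})$, $x_i'\in X_i$.

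**Assumption 1.** For every $x$ and all distinct $(i,\theta),(j,\theta')\in I$, the vectors $q_\theta(x_i',x_{-i})$, $x_i'\in X_i$, and $q_{\theta'}(x_j',x_{-j})$, $x_j'\in X_j$, are linearly independent. When $\theta=\theta'$, the common vector $q_\theta(x)$ is counted once.

This is a version of the rank conditions of Fudenberg, Levine, and Maskin (1994) and Fudenberg and Yamamoto (2010). It holds generically if $|Y|\ge2\max_i|X_i|$, whatever the number of models.

For each $\theta$, let $J_\theta=\{i:\theta\in\Theta_i\}$. Let $\mathcal V_\theta$ be the set of interior points of the convex hull of $\{(U_i(x,q_\theta))_{i\in J_\theta}:x\in X\}$ that give each $i\in J_\theta$ more than $m_i(q_\theta)$. Let $\mathcal V=\prod_\theta\mathcal V_\theta\subset\mathbb R^I$.

**Assumption 2.** $\mathcal V$ is nonempty.

This is the usual full-dimensionality condition. It holds, for example, if the stage game is a prisoner's dilemma under each model.

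**Assumption 3.** For each prior $\mu$ in the hierarchies, there is no nonzero $k\in\mathbb Z^{X\times Y}$ such that $\sum_{x,y}k(x,y)\log q_\theta(y|x)$ is constant on the support of $\mu$.

By (1), this implies that the posterior determines the counts $N^t$. If every prior has at least two models in its support, it holds for almost every choice of $(q_\theta)$, since each $k$ excludes only the zeros of a nonzero analytic function. It is used only for the Markov property.

Finally, we measure misspecification by

$$d(q)=\min_{\iota\in I,\ x\in X}\operatorname{dist}\big(q(x),S_\iota(x)\big).$$

We call $q$ *unexplained* if $d(q)>0$. Under Assumption 1, each $S_\iota(x)$ is a proper subspace. So the unexplained structures form an open set of full measure, and they come arbitrarily close to every model.

### 3.2 Arbitrary Long-Run Outcomes

**Proposition 2.** *Suppose that Assumptions 1–3 hold. Pick a nonempty compact set $\mathcal Q$ of unexplained signal structures, a continuous map $F:\mathcal Q\to\triangle X$, a vector $v\in\mathcal V$, and $\zeta>0$. Then there is $\bar\delta<1$ such that for every $\delta\in(\bar\delta,1)$, there is a strict ex-post equilibrium which is Markov perfect and has the following properties.*

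*(i) For every $(i,\theta)\in I$ and after every public history, player $i$'s continuation payoff under $\theta$ is within $\zeta$ of $v_{i\theta}$.*

*(ii) For every true structure $q^*\in\mathcal Q$, almost surely,*

$$\limsup_{t\to\infty}\|\sigma^t-F(q^*)\|\le\zeta .$$

Part (i) is a folk theorem in Markov perfect equilibria. If the model were known, Markov strategies could only produce lotteries over static equilibria. Under our assumptions, any positive prior probability on a second model restores approximately all feasible payoffs above the pure minimax.

Part (ii) says that what the players expect places no restriction on what happens in the long run. The target $F(q^*)$ is unrelated to $v$, and it can be the profile that minimizes a player's true payoff. The equilibrium also need not be tailored to one particular truth, since the same strategies work throughout $\mathcal Q$.

Propositions 1 and 2 together give a discontinuity. Suppose that the players have a common prior with support $\Theta$. If $q^*=q_\theta$, all long-run outcomes are individually rational, however patient the players are. For almost every $q^*$ near $q_\theta$, the posterior still converges to $\theta$, but as $\delta\to1$ the long-run outcomes fill $\triangle X$.

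This differs from the discontinuity in Murooka and Yamamoto (2023). Theirs concerns myopic players, and requires unawareness and a strong feedback from beliefs to signals. Ours requires neither, but it concerns the set of equilibria in the patient limit.

**Remark 1.** With two models, the strategies are irregular functions of the belief, as in Section 2.2. With more models they need not be. Suppose that the $|X||Y|$ increments of the vector of log odds are linearly independent, which is generic when a prior has more than $|X||Y|$ models in its support. Then distinct counts give log odds that are a uniformly positive distance apart, so the prescribed lottery is Lipschitz in the log odds.

### 3.3 Proof Sketch of Proposition 2

**Step 1: Promises and Bets.** Ignore the Markov property for now. Let $w\in\mathbb R^I$ list the payoff promised to each player under each of her models, and let $U(x)\in\mathbb R^I$ list the stage payoffs. When $x$ is played, the promise is updated to

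$$w'=w+\frac{1-\delta}\delta\big(w-U(x)+g(y)\big).\tag{2}$$

Here $g$ provides incentives, and each coordinate of $g$ has mean zero under its own model. If $x$ pays less than is promised, the promise must grow on average. Under a correct model this cannot go on forever.

If $q^*(x)\notin S_\iota(x)$, there is a function of $y$ that is orthogonal to $S_\iota(x)$ and has true mean one. Adding a multiple of it to $g_\iota$ changes neither the player's incentives nor her expected payoff. So we can set the *true* mean of $g$ equal to $U(x)-v$, and then the promise has no true drift at $w=v$.

**Step 2: Keeping Promises near $v$.** The players use the target distribution and these bets while $w$ is very close to $v$. When $w$ wanders off, they use an action profile and a function $g$ that push it back after every signal. The push is much stronger than the outward drift, so it is rarely needed. The target and the bets are chosen using past signal frequencies, which converge to $q^*$.

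**Step 3: Blocks.** The rule (2) depends on the order of signals. So we fix $(x,g)$ for a long block, and update $w$ using only the counts within the block. The players must then remember $w$, $(x,g)$, and the counts at the start of the block. They round those counts to a coarse grid, so that the memory does not grow as $\delta\to1$. The rounding is random and unbiased, which leaves almost no gain from manipulating it.

**Step 4: Memory.** The memory is stored in the action counts modulo a fixed integer, and is rewritten between blocks by a short sequence of actions. Signals in these periods are also scored, so incentives hold throughout.

### 3.4 How Much Patience Is Needed

The bets in Step 1 have size $1/d(q^*)$. They add variance of order $(1-\delta)^2/d(q^*)^2$ per period, while the restoring force has order $1-\delta$. This comparison gives the following rate. The equilibria in this subsection are not required to be Markov, and we do not claim the same rate for Markov equilibria.

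**Proposition 3.** *Suppose that Assumptions 1 and 2 hold. For every $\zeta>0$ there is $c>0$ with the following property. If $\sigma\in\triangle X$, $q^*$ is unexplained, and $1-\delta\le c\,d(q^*)^2$, then there is a strict ex-post equilibrium in which $\limsup_t\|\sigma^t-\sigma\|\le\zeta$ almost surely under $q^*$.*

To compare this with Proposition 1, suppose that priors are common knowledge and that each has support $\Theta$. Fix a model $\theta$ and let

$$q^\varepsilon=q_\theta+\varepsilon\Delta,$$

where $\sum_y\Delta(y|x)=0$ and $\Delta(x)\notin S_{(i,\theta)}(x)$ for all $i$ and $x$. Almost every direction has this property under Assumption 1.

Take a sequence $(\varepsilon_k,\delta_k)\to(0,1)$. Say that $\sigma$ is *attainable* if for every $\zeta>0$ and all large $k$, there is an equilibrium for $\delta_k$ in which $\limsup_t\|\sigma^t-\sigma\|\le\zeta$ almost surely under $q^{\varepsilon_k}$.

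**Proposition 4.** *Suppose that Assumptions 1 and 2 hold in this setting.*

*(i) If $\varepsilon_k^2/(1-\delta_k)\to0$, then $\sigma$ is attainable if and only if $U_i(\sigma,q_\theta)\ge m_i(q_\theta)$ for all $i$.*

*(ii) If $\varepsilon_k^2/(1-\delta_k)\to\infty$, then every $\sigma\in\triangle X$ is attainable.*

An error of size $\varepsilon$ takes about $1/\varepsilon^2$ observations to detect, and the players' effective horizon is $1/(1-\delta)$. So an error is harmless if detecting it would take much longer than the horizon. If it could be detected well within the horizon, but the players never question their set of models, any outcome is possible.

## 4 Related Literature and Concluding Remarks

Esponda and Pouzo (2016) found Berk-Nash equilibrium on learning by players who treat their environment as stationary. Esponda, Pouzo, and Yamamoto (2021) and Fudenberg, Lanzani, and Strack (2021) characterize the long-run behavior of a single misspecified agent, who may be forward-looking. Kaji, Kandori, and Yamamoto (2026) show that a correctly specified forward-looking agent behaves almost like a smooth decision rule near regular concentrated beliefs. For a single agent, the future matters only through the value of information. With several players it also matters through the opponents' reactions, and this effect need not fade as beliefs concentrate.

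Frick, Iijima, and Ishii (2020) and Murooka and Yamamoto (2023, 2025) show that a small misspecification about others can drive *beliefs* far from the truth. In the present paper, beliefs can converge to a nearly correct model, and it is *behavior* that is unrestricted.

Our treatment of promises follows Abreu, Pearce, and Stacchetti (1990), Fudenberg, Levine, and Maskin (1994), and Fudenberg and Yamamoto (2010). In particular, Lemma 1 below is a strict, pure-action version of their enforceability arguments. Without the Markov property, part (i) of Proposition 2 is essentially a pure-strategy case of the Fudenberg–Yamamoto folk theorem. What is new is the Markov implementation and the analysis of play under a truth outside the models.

Several other ingredients have precedents. Review blocks go back to Radner (1985). Barlo, Carmona, and Sabourian (2009, 2016) encode history in actions to overcome bounded recall; their players see the order of recent play, while ours see only cumulative counts. That agents with wrong beliefs lose their bets is the theme of market selection (e.g., Blume and Easley, 2006). Proposition 1 is in the spirit of the entropy bound of Gossner (2011), and Sugaya and Wolitzky (2023) show that the ratio of a statistical divergence to $1-\delta$ governs the scope for cooperation under correct specification.

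We have assumed finitely many actions, signals and models, so the results do not cover the Gaussian model with a continuum of states in Murooka and Yamamoto (2023). Finiteness of the model set matters for our method: Compte and Postlewaite (2013) find that requiring incentives on a whole ball of signal structures is incompatible with efficiency. It remains open whether Proposition 2 extends to a fixed continuum of models, and whether Markov equilibria attain the rate in Proposition 3.

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990): "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring," *Econometrica*, 58, 1041-1063.

Barlo, M., G. Carmona, and H. Sabourian (2009): "Repeated Games with One-Memory," *Journal of Economic Theory*, 144, 312-336.

Barlo, M., G. Carmona, and H. Sabourian (2016): "Bounded Memory Folk Theorem," *Journal of Economic Theory*, 163, 728-774.

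Blume, L. and D. Easley (2006): "If You're So Smart, Why Aren't You Rich? Belief Selection in Complete and Incomplete Markets," *Econometrica*, 74, 929-966.

Compte, O. and A. Postlewaite (2013): "Folk Theorems," PIER Working Paper 13-022.

Esponda, I. and D. Pouzo (2016): "Berk-Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models," *Econometrica*, 84, 1093-1130.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021): "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory*, 195, 105260.

Frick, M., R. Iijima, and Y. Ishii (2020): "Misinterpreting Others and the Fragility of Social Learning," *Econometrica*, 88, 2281-2328.

Fudenberg, D., G. Lanzani, and P. Strack (2021): "Limit Points of Endogenous Misspecified Learning," *Econometrica*, 89, 1065-1098.

Fudenberg, D., D. Levine, and E. Maskin (1994): "The Folk Theorem with Imperfect Public Information," *Econometrica*, 62, 997-1039.

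Fudenberg, D. and Y. Yamamoto (2010): "Repeated Games Where the Payoffs and Monitoring Structure Are Unknown," *Econometrica*, 78, 1673-1710.

Gossner, O. (2011): "Simple Bounds on the Value of a Reputation," *Econometrica*, 79, 1627-1641.

Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

Murooka, T. and Y. Yamamoto (2023): "Higher-Order Misspecification and Equilibrium Stability," OSIPP Discussion Paper DP-2023-E-002, version of August 2.

Murooka, T. and Y. Yamamoto (2025): "Bayesian Learning When Players Are Misspecified about Others," ISER Discussion Paper 1284.

Radner, R. (1985): "Repeated Principal-Agent Games with Discounting," *Econometrica*, 53, 1173-1198.

Sugaya, T. and A. Wolitzky (2023): "Monitoring versus Discounting in Repeated Games," *Econometrica*, 91, 1727-1761.

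# Appendices

Throughout, $h=1-\delta$. "The law of large numbers" refers to the strong law for bounded martingale differences.

## A Scores and Bets

This appendix uses Assumptions 1 and 2. Fix $v\in\mathcal V$. For $\iota=(i,\theta)$, write $U_\iota(x)=U_i(x,q_\theta)$. For $p\in\mathbb R^Y$, write $p\cdot g=\sum_yp(y)g(y)$.

A function $g:Y\to\mathbb R^I$ is a *score for $x$* if for all $\iota=(i,\theta)$ and $x_i'\ne x_i$,

$$q_\theta(x)\cdot g_\iota=0,\qquad U_\iota(x)>U_\iota(x_i',x_{-i})+q_\theta(x_i',x_{-i})\cdot g_\iota.\tag{3}$$

Adding an element of $S_\iota(x)^\perp$ to $g_\iota$ leaves every term in (3) unchanged.

By Assumption 1, there is $\psi^x_\iota\in\mathbb R^Y$ with $q_\theta(x)\cdot\psi^x_\iota=0$ and $q_\theta(x_i',x_{-i})\cdot\psi^x_\iota=-1$ for all $x_i'\neq x_i$. Then $g^x=2\psi^x$ is a score for $x$, which we call the *default score*.

Let $p$ be a signal structure with $p(x)\notin S_\iota(x)$. Let $\phi$ be the projection of $p(x)$ on $S_\iota(x)^\perp$, divided by its squared length. Then $p(x)\cdot\phi=1$ and $|\phi|=1/\operatorname{dist}(p(x),S_\iota(x))$. Define

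$$g_\iota^{x,p}=g^x_\iota+\big(U_\iota(x)-v_\iota-p(x)\cdot g^x_\iota\big)\phi .$$

If $p$ is unexplained, this defines a score $g^{x,p}$ for $x$, and

$$p(x)\cdot g^{x,p}=U(x)-v,\qquad |g^{x,p}(y)|\le C_0/d(p),\tag{4}$$

where $C_0$ does not depend on $p$. (Note that $d(p)\le1$.)

**Lemma 1.** *There are $\gamma>0$ and a finite set $\mathcal P_0$ of pairs $(x,g)$, with $g$ a score for $x$, such that for each unit vector $\lambda\in\mathbb R^I$, some pair in $\mathcal P_0$ satisfies $\lambda\cdot(v-U(x)+g(y))\le-\gamma$ for all $y$.*

*Proof.* By compactness of the sphere, it suffices to find for each $\lambda$ a pair that makes this expression negative for all $y$. There are three cases.

*Case 1: $\lambda$ has nonzero coordinates $\iota,\iota'$ with different models.* Pick any $x$ and a constant $a>\lambda\cdot(v-U(x))$. Since $S_\iota(x)\cap S_{\iota'}(x)=\{0\}$, we have $S_\iota(x)^\perp+S_{\iota'}(x)^\perp=\mathbb R^Y$. So the function $y\mapsto-a-\lambda\cdot g^x(y)$ equals $\phi+\phi'$ for some $\phi\in S_\iota(x)^\perp$ and $\phi'\in S_{\iota'}(x)^\perp$. Add $\phi/\lambda_\iota$ to $g^x_\iota$ and $\phi'/\lambda_{\iota'}$ to $g^x_{\iota'}$. The result is a score with $\lambda\cdot g\equiv-a$.

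*Case 2: $\lambda$ has at least two nonzero coordinates $\iota,\iota'$, and all nonzero coordinates have the same model $\theta$.* Since $v$ is interior, some $x$ has $\lambda\cdot U(x)>\lambda\cdot v$. The function $-\lambda\cdot g^x$ is orthogonal to $q_\theta(x)$, which spans $S_\iota(x)\cap S_{\iota'}(x)$. So it lies in $S_\iota(x)^\perp+S_{\iota'}(x)^\perp$, and the construction in Case 1 gives a score with $\lambda\cdot g\equiv0$.

*Case 3: $\lambda$ has one nonzero coordinate $\iota=(i,\theta)$.* If $\lambda_\iota=1$, let $x$ maximize $U_\iota$. If $\lambda_\iota=-1$, let $x$ attain $m_i(q_\theta)$. In both cases $x_i$ is a static best reply under $\theta$, and $\lambda\cdot(v-U(x))<0$. Take $g_\iota$ to be a small positive multiple of $\psi^x_\iota$, and use the default score in the other coordinates. *Q.E.D.*

Given $0<r\le\min\{\gamma/4,1/2\}$, let $W$ be the closed ball of radius $r$ around $v$, and let $L(w)=|w-v|^2$. Call $w$ *inner* if $|w-v|\le r/2$, and *outer* otherwise. To each outer $w$, assign the first pair in $\mathcal P_0$ that works for $\lambda=(w-v)/|w-v|$, and call it the *restoring pair*. For outer $w\in W$, it satisfies

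$$(w-v)\cdot\big(w-U(x)+g(y)\big)\le|w-v|(r-\gamma)\le-r\gamma/4\quad\text{for all }y.\tag{5}$$

**Lemma 2.** *Pick $\sigma\in\triangle X$ and a score $\hat g^x$ for each $x$ such that*

$$\Big|\sum_x\sigma(x)\big(v-U(x)+q^*(x)\cdot\hat g^x\big)\Big|\le r/2.\tag{6}$$

*Let $K\ge1$ bound $|w-U(x)+g(y)|$ over $w\in W$, $y\in Y$, the pairs in $\mathcal P_0$, and the pairs $(x,\hat g^x)$. If $hK^2/\delta\le r^2$, there is a strict ex-post equilibrium with $\limsup_t\|\sigma^t-\sigma\|\le16r/\gamma$ almost surely under $q^*$.*

*Proof.* Start from $w=v$. At an inner $w$, draw $x$ from $\sigma$ and use $\hat g^x$. At an outer $w$, use the restoring pair. Update $w$ by (2). With $h'=h/\delta$,

$$L(w')-L(w)\le2h'(w-v)\cdot\big(w-U(x)+g(y)\big)+h'r^2 .$$

At an outer $w\in W$, this is at most $-h'r\gamma/4$ by (5). At an inner $w$, the step has length at most $h'K\le r/2$. So $w$ never leaves $W$.

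By (2) and (3), $w_\iota=hU_\iota(x)+\delta E_\theta[w'_\iota\mid x]$. Since $w$ is bounded, $w_\iota$ is the continuation payoff under $\theta$. The inequality in (3) then says that every one-shot deviation is strictly worse.

Under $q^*$, (6) shows that the expected increase of $L$ at an inner $w$ is at most $2h'r^2$. Since $L$ is bounded, the law of large numbers implies that the upper limit of the fraction of outer periods is at most $2r^2/(r\gamma/4)=8r/\gamma$. In all other periods $x$ is drawn from $\sigma$, so a second application of the law gives the result. *Q.E.D.*

## B Storing a Memory in Action Counts

Since $|X|\ge4$, we can split $X$ into four nonempty classes. Pick a representative $b_c$ of each class $c$.

Consider a directed graph whose nodes are numbered by $\mathbb Z_M$ and which has no cycles of length one or two. Each node $\nu$ carries an action profile, whose class is $c(\nu)$. Assume that $c(\nu)\neq c(\nu')$ for every edge $\nu\to\nu'$.

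The *pointer* $P\in\mathbb Z_M^4$ records, modulo $M$, how often each class has been prescribed. It is a function of the counts. The *track* of node $\nu$ is

$$\{P:P_c=\nu\text{ for all }c\ne c(\nu)\}.$$

Playing the profile of $\nu$ moves the pointer one step around this track.

For an edge $\nu\to\nu'$, list the coordinates in the order $(c(\nu),c_1,c_2,c(\nu'))$, where $c_1<c_2$ are the other two classes. The *gate* of the edge is the point $(\nu',\nu,\nu,\nu)$ on the track of $\nu$. Its *link* starts at the gate, plays $b_{c_1}$ until $P_{c_1}=\nu'$, and then plays $b_{c_2}$ until $P_{c_2}=\nu'$. It ends at $(\nu',\nu',\nu',\nu)$, on the track of $\nu'$, after at most $2M$ periods.

**Lemma 3.** *Distinct tracks are disjoint. An intermediate point of a link lies on no track and on no other link.*

*Proof.* A point on the track of $\nu$ has at least three coordinates equal to $\nu$, which proves the first claim. The intermediate points of a link have the forms

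$$(\nu',*,\nu,\nu),\qquad(\nu',\nu',\nu,\nu),\qquad(\nu',\nu',*,\nu),$$

with $*\notin\{\nu,\nu'\}$. None has three equal coordinates.

In the middle form, the two values are the ends of the edge. In the other forms, exactly one value $\nu''$ is repeated. It is one end of the edge, and coordinate $c(\nu'')$ shows the other end. So the point determines $\{\nu,\nu'\}$. This determines the edge, as there are no cycles of length two. *Q.E.D.*

## C Proofs

### C.1 Proof of Proposition 1

For each other $\theta'$ in the support, the log odds of $\theta$ against $\theta'$ have bounded increments with true conditional mean $D_{\theta'}(x)-D_\theta(x)>0$. So $\mu^t(\theta)\to1$ almost surely.

Let $V_t$ be player $i$'s continuation payoff under $\theta$ after the sunspot of period $t$, and let $\mu$ be her posterior on $\theta$ at that time. Playing a static best reply under $\theta$ forever earns at least $m_i(q_\theta)$ under $\theta$. Hence $\mu V_t+1-\mu\ge\mu\,m_i(q_\theta)$, and so $\liminf V_t\ge m_i(q_\theta)$.

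Let $U_t=U_i(x^t,q_\theta)$, where $x^t$ is the profile in period $t$. Conditional on the same information as $V_t$, we have $E_\theta V_{t+1}=V_t+(h/\delta)(V_t-U_t)$. Fix $A>0$ and let $Z_t=A+1-V_t\in[A,A+1]$.

The true law of the next signal and sunspot has divergence at most $D$ from its law under $\theta$. Let $\Lambda$ be the density of the latter with respect to the former. Jensen's inequality gives $E_*\log(\Lambda Z_{t+1})\le\log E_\theta Z_{t+1}$, and so

$$E_*\log Z_{t+1}\le\log E_\theta Z_{t+1}+D\le\log Z_t-\frac h\delta\cdot\frac{V_t-U_t}{Z_t}+D .$$

Since $\log Z_t$ is bounded, the law of large numbers shows that the averages of $(V_t-U_t)/Z_t$ have upper limit at most $D/h$. Also $|A/Z_t-1|\le1/A$ and $|V_t-U_t|\le1$. So the averages of $V_t-U_t$ have upper limit at most $AD/h+1/A$. Taking the infimum over rational $A$,

$$\liminf_tU_i(\sigma^t,q_\theta)\ge m_i(q_\theta)-2\sqrt{D/h}.$$

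By Pinsker's inequality, replacing $q_\theta$ with $q^*$ changes each of $U_i$ and $m_i$ by at most $\sqrt{D/2}$. *Q.E.D.*

### C.2 Proof of Proposition 2

Take $\gamma$ from Lemma 1. Fix $r\le\min\{\gamma/4,1/2\}$ with $4r+16r/\gamma\le\zeta$. We will then choose, in this order, a finite set of plans, a block length $\tau$, a mesh $\eta$ with $1/\eta$ an integer, an integer $B$, and finally any sufficiently small $h$. They satisfy

$$\tau\le\min\{r,1/10\},\qquad\eta\le\tau^2,\qquad hB\le\eta^2 .$$

To *round* a vector to a grid means to move each coordinate independently to one of its two neighboring grid points, preserving the mean.

**Step 1: Plans.**

Since $\mathcal Q$ is compact, (4) bounds $g^{x,p}$ uniformly over $p\in\mathcal Q$. So there are $p_1,\dots,p_J\in\mathcal Q$ and a Lipschitz partition of unity $(\alpha_j)$ on $\mathbb R^{X\times Y}$ such that whenever $q\in\mathcal Q$ and $\alpha_j(q)>0$,

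$$\|F(q)-F(p_j)\|\le r,\qquad\big|v-U(x)+q(x)\cdot g^{x,p_j}\big|\le r\ \text{ for all }x.\tag{7}$$

Let $\sigma_j$ put weight $1-r$ on $F(p_j)$ and weight $r$ on the uniform distribution.

A *plan* is a pair in $\mathcal P_0$ or a pair $(x,g^{x,p_j})$. We regard the score of a plan $(x,g)$ as a function on $X\times Y$: $g(x,\cdot)$ is the given score, and $g(b,\cdot)$ is the default score $g^b$ for $b\ne x$. For $z\in\mathbb R^{X\times Y}$, write

$$\langle z,g\rangle=\sum_{b,y}z(b,y)g(b,y),$$

and call $z(b,\cdot)$ *row* $b$ of $z$. There are finitely many plans. Let $\kappa>0$ be the smallest slack in (3) among their scores, and let $K$ bound these scores.

Given $\omega\in\mathbb R^I$ and $p\in\mathbb R^{X\times Y}$, the *selection rule* draws a promise and a plan as follows.

- Round $\omega$ to a point $w$ of $v+\tau^2\mathbb Z^I$.
- If $w$ is outer, take its restoring pair.
- If $w$ is inner, draw $j$ with probability $\alpha_j(p)$, draw $x$ from $\sigma_j$, and take $(x,g^{x,p_j})$.

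The distribution of the plan is Lipschitz in $(\omega,p)$, with a constant independent of $\eta$ and $h$.

**Step 2: Blocks.**

Let $T=\lceil\tau/h\rceil$, $\rho=\delta^T$, and $z^t=hN^t$. Block $k$ begins at a date $t_k\in[kT,kT+B]$. It has a promise $w_k$, a plan $(x_k,g_k)$, and a *record* $R_k\in(\eta\mathbb Z_+)^{X\times Y}$. We start with $t_0=0$, $w_0=v$, $R_0=0$, and any plan of the form $(x,g^{x,p_j})$.

The players play $x_k$ until date $(k+1)T$. They then run a routine of at most $B$ periods, constructed in Step 3, which ends at $t_{k+1}$. In the routine, each row of $R_{k+1}$ is drawn by rounding the current value of that row of $z$ to the grid of mesh $\eta$. The next promise and plan are drawn by the selection rule with inputs $\omega(R_{k+1})$ and $\hat p(R_{k+1})$, where

$$\omega(R)=\frac{w_k-(1-\rho)U(x_k)}\rho+\langle R-R_k,g_k\rangle,\qquad\hat p(R)(y|b)=\frac{R(b,y)}{1+\sum_{y'}R(b,y')}.\tag{8}$$

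Both maps are Lipschitz on the nonnegative orthant.

Let $f_k\in\triangle Y$ be the frequency of signals between $t_k$ and $(k+1)T$. Up to $O(\eta+hB)$, the vector $R_{k+1}-R_k$ equals $\tau f_k$ in row $x_k$ and zero in the other rows. Also $(1-\rho)/\rho=\tau+O(\tau^2)$. So after every history,

$$w_{k+1}-w_k=\tau\big(w_k-U(x_k)+f_k\cdot g_k(x_k,\cdot)\big)+O(\tau^2),\tag{9}$$

with a constant independent of $\tau$, $\eta$ and $h$, as long as $w_k\in W$.

Take $\tau$ small. If $w_k$ is inner, the step has length at most $r/2$. If $w_k$ is outer, (5) and (9) give

$$L(w_{k+1})-L(w_k)\le-\tau r\gamma/4.\tag{10}$$

So $w_k$ always lies in the finite set $\Gamma=W\cap(v+\tau^2\mathbb Z^I)$. We also require $2\tau K\le\kappa/2$.

**Step 3: The Routine and the Markov Property.**

During block $k$, each coordinate of $z$ is within $1/4$ of the corresponding coordinate of $R_k$, and of $R_{k+1}$ once it is drawn. So a record can be recovered from $z$ and its residue modulo 1. There are finitely many residues.

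Form a graph with four kinds of nodes.

- A *work node* consists of a promise in $\Gamma$, a plan $(x,g)$, the residue of a record, and a parity. Its profile is $x$.
- Each work node has a single successor, its own *first reading node*. The profile $b^\circ$ of this node is in a different class from $x$.
- Each first reading node has its own successors, called *second reading nodes*, one for each possible residue of the new record in the rows other than $b^\circ$. Their profile is in a different class from $b^\circ$.
- Each second reading node has its own successors, called *relay nodes*, one for each work node. A relay node leads only to that work node. Its profile is in a class different from those of its two neighbors.

The graph satisfies the conditions in Appendix B. Its size $M$ does not depend on $h$. Number the nodes so that the initial work node, with even parity, is $0$.

By Lemma 3, the pointer identifies the current track or link, and hence the current work node and any partial new record. The strategy is as follows. On a link, follow the link. On a track, play the profile of the node, unless one of the following rules says to enter a link.

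- At the gate of a work node, enter the link if the parity of $\lfloor t/T\rfloor$ differs from that of the node.
- At the gate of a relay node, enter the link.
- A reading node has one predecessor, so its track is always entered at the same point. Number its gates in the order in which they are met. At gate $l$, use the sunspot to enter the link with probability $\pi_l/\sum_{l'\ge l}\pi_{l'}$, where $\pi$ is the distribution over successors defined next.

At a first reading node, $\pi$ comes from rounding the rows of $z$ other than $b^\circ$. At a second reading node, $\pi$ comes from rounding row $b^\circ$, applying the selection rule with inputs (8), and changing the parity.

The rows being rounded do not change while the pointer is on the track, and neither do the recovered records. So $\pi$ is constant during the visit. The pointer therefore leaves within one lap, and conditional on the history at its arrival, the successor has distribution $\pi$.

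The routine uses four tracks and four links, so it lasts at most $B=12M$ periods. This implements Step 2.

Every rule depends only on $N^t$ and the current sunspot, since $t$ is the sum of the counts. By Assumption 3, each posterior determines $N^t$. So the strategy profile is Markov.

**Step 4: Incentives.**

Fix $\iota=(i,\theta)$. In this step, expectations are taken under $q_\theta$, and $U,w,g,\omega$ denote their $\iota$-coordinates. Constants $C$ and $O(\cdot)$ may depend on $\tau$, but not on $\eta$, $h$, or the history.

Let $V(N)$ be the continuation payoff at a reachable count vector $N$, before the sunspot. Let $z=hN$, and let $w,(x,g),R$ be the promise, plan and record of the current block. Call $N$ *fresh* if it arises at some date $t_k$. For fresh $N$, define

$$e(N)=V(N)-w-\rho\langle z-R,g\rangle .$$

Two reachable vectors are *twins* if one is obtained from the other by changing the signal in one observation. Twins have the same date and pointer, so they have the same promise, plan and records. They are *siblings* if they equal $N_0+1_{b,y}$ and $N_0+1_{b,\tilde y}$, where $N_0$ is reachable and $b$ is prescribed at $N_0$ for some sunspot.

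Let $e_0$ be the supremum of $|e(N)|$, and let $e_1$ be the supremum of $|e(N)-e(\tilde N)|$ over fresh twins. Both are finite.

*(a) Coupling.* Let $N,\tilde N$ be fresh twins or siblings, at a date $t\in[t_k,t_{k+1})$. A *continuation* is the sequence of profiles and signals until $t_{k+1}$. Say that a reading in the current block has *started* if the pointer reached its track before date $t$.

For fresh twins, no reading has started. For siblings, a reading that has started has the same remaining lottery under both. At a reading that has not started, if the continuations have agreed so far, the two lotteries differ by at most $Ch/\eta$ in total variation. This is because rounding probabilities are $(1/\eta)$-Lipschitz, and the selection rule depends on $z$ only through the records.

So the two continuations can be coupled to agree with probability at least $1-Ch/\eta$. When they agree, they end in fresh twins.

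Call a function $\xi$ of the starting vector and the continuation *small* if $|\xi|\le C\eta^2$, and if $\xi$ changes by at most $C\eta h$ when the starting vector is replaced by its twin while the continuation is held fixed. By the coupling,

$$|E_N\xi-E_{\tilde N}\xi|\le C\eta h+C\eta^2\cdot h/\eta\le C\eta h.\tag{11}$$

*(b) An expansion of $V$.* Suppose that the second reading has not started. Let $\ell=\max\{(k+1)T-t,0\}$ and $z^\circ=z^{t+\ell}$. Use primes for values at $t_{k+1}$, and let

$$\mathcal E(N)=E\big[\delta^{t_{k+1}-t}e(N')\big].$$

The profile $x$ is played for $\ell$ periods, and at most $B$ further periods pass before $t_{k+1}$. The payoffs, the discounting, and the change in $z$ over those further periods are $O(hB)$ and depend only on the continuation. Since $hB\le\eta^2$,

$$V(N)=(1-\delta^\ell)U(x)+\delta^\ell E\big[w'+\rho\langle z^\circ-R',g'\rangle\big]+\mathcal E(N)+E\xi$$

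for a small $\xi$. Below, $\xi$ absorbs further small terms.

Condition on $R'$ and on the history at the arrival on the second reading track. Then $w'$ has mean $\omega(R')$, and $g'$ has mean $G(R')$. Here $G$ is the mean score produced by the selection rule with inputs (8). It is bounded and Lipschitz, it is the same for twins, and its values are convex combinations of the scores of plans.

Every coordinate of $z^\circ-R'$ is at most $2\eta$ in absolute value. So $\langle z^\circ-R',G(R')-G(z^\circ)\rangle$ is small. Also $E\langle z^\circ-z,g\rangle=0$ by (3). Let $H=g-\rho G$. Up to the mean of a small term, the expectation in brackets therefore equals

$$\frac{w-(1-\rho)U(x)}\rho+\langle z-R,g\rangle+E\langle R'-z^\circ,H(z^\circ)\rangle .$$

Call a row *old* if its reading has started. Consider a row that is not old. Rounding is unbiased, and $z^\circ$ is known when the pointer arrives at the reading of this row. So in the last term, we may replace this row of $R'$ with the same row of $z$ at that arrival. It differs from the row of $z^\circ$ by an $O(hB)$ amount that depends only on the continuation, so the resulting term is small.

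Old rows exist only if $\ell=0$, in which case $z^\circ=z$. Writing $\langle\cdot,\cdot\rangle_{\rm old}$ for the sum over old rows, we obtain

$$\begin{aligned}V(N)={}&(1-\delta^\ell)U(x)+\delta^\ell\Big(\frac{w-(1-\rho)U(x)}\rho+\langle z-R,g\rangle\Big)\\&+\langle ER'-z,H(z)\rangle_{\rm old}+\mathcal E(N)+E\xi .\end{aligned}\tag{12}$$

*(c) Bounds on $e_0$ and $e_1$.* For fresh $N$, there are no old rows and $T-B\le\ell\le T$. So $\delta^\ell=\rho+O(hB)$ and $\delta^\ell\le\exp(-\tau/2)$. Replacing $\delta^\ell$ with $\rho$ in the first line of (12) costs a small term, and gives $e(N)=\mathcal E(N)+E\xi$. By (a),

$$e_0\le\exp(-\tau/2)\,e_0+C\eta^2,\qquad e_1\le\exp(-\tau/2)\,e_1+Ce_0h/\eta+C\eta h .$$

Hence $e_0\le C\eta^2$ and $e_1\le C\eta h$. The coupling then gives $|\mathcal E(N)-\mathcal E(\tilde N)|\le C\eta h$ for siblings as well.

*(d) The effect of one signal.* Fix a reachable $N_0$ and a profile $b$ prescribed there. We claim that there are $\beta\in[\rho,1]$ and a convex combination $\bar g$ of the plans' scores for $b$ such that for all $y,\tilde y$,

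$$V(N_0+1_{b,y})-V(N_0+1_{b,\tilde y})=h\beta\big(\bar g(y)-\bar g(\tilde y)\big)+O(\eta h).\tag{13}$$

Suppose first that the second reading has not started, and apply (11) and (12). On old rows, $ER'$ is the same for all siblings. Replacing $H(z)$ with $H(hN_0)$ costs $O(\eta h)$. If row $b$ is not old, (13) holds with $\beta=\delta^\ell$ and $\bar g=g(b,\cdot)$. If row $b$ is old, then $\ell=0$, and the coefficient of this row of $z$ is row $b$ of $g-H(hN_0)=\rho G(hN_0)$. So (13) holds with $\beta=\rho$.

Suppose next that the second reading has started. Then all siblings have the same distribution of continuations, and at most $B$ periods remain in the block. The definition of $e$ and the bound on $e_1$ give (13) with $\beta=\rho$ and $\bar g=Eg'(b,\cdot)$.

*(e) Conclusion.* Consider a one-shot deviation by player $i$ that changes $b$ to $\tilde b$. The counts still record $b$, so only the distribution of the signal changes. By (3) and (13), the gain is

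$$h\big(U(\tilde b)-U(b)+\delta\beta\,q_\theta(\tilde b)\cdot\bar g+O(\eta)\big)\le h\big(-\kappa+(1-\delta\rho)K+C\eta\big).$$

We have $1-\delta\rho\le h(T+1)\le2\tau$ and $2\tau K\le\kappa/2$. So the gain is negative for small $\eta$, uniformly in the history and in $h$. By the one-shot deviation principle under each $\theta$, the profile is a strict ex-post equilibrium.

At fresh vectors, $|V(N)-v_\iota|\le r+C\eta$. From any history, a fresh vector is reached within $T+B$ periods, whose total weight is at most $2\tau$. So every continuation payoff is within $r+C\eta+2\tau\le\zeta$ of $v_\iota$, for small $\eta$. This proves (i).

**Step 5: Long-Run Frequencies.**

Let $q^*\in\mathcal Q$ be true. For $k\ge1$, let $\mathcal G_k$ be generated by $R_k$, $w_k$, and the history up to the arrival at the second reading that draws them. This is a filtration. Given $\mathcal G_k$, the plan of block $k$ is drawn as in the selection rule. Given the history at $t_k$, the mean of $f_k$ is $q^*(x_k)$.

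By (10), infinitely many promises $w_k$ are inner. In each such block, every profile is selected with conditional probability at least $r/|X|$. So almost surely every profile is played infinitely often, and $\hat p(R_k)\to q^*$. Hence $\alpha_j(\hat p(R_k))\to\alpha_j(q^*)$ for each $j$.

By (7) and (9), at an inner $w_k$ we have

$$E[L(w_{k+1})-L(w_k)\mid\mathcal G_k]\le2\tau\cdot\frac r2\Big(\frac r2+r+o(1)\Big)+O(\tau^2),$$

where $o(1)$ vanishes almost surely as $k\to\infty$. The constant in $O(\tau^2)$ does not depend on $\tau$, $\eta$, $h$ or $q^*$. So if $\tau$ was chosen small enough in Step 2, the right-hand side is eventually at most $2\tau r^2$. Together with (10) and the law of large numbers, this bounds the upper limit of the fraction of outer blocks by $8r/\gamma$.

In inner blocks, (7) shows that the conditional distribution of $x_k$ is within $3r+o(1)$ of $F(q^*)$. Between dates $kT$ and $(k+1)T$, the profile $x_k$ is played in all but at most $B$ periods, and $2B/T\le r$. By the law of large numbers,

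$$\limsup_t\|\sigma^t-F(q^*)\|\le3r+16r/\gamma+r\le\zeta .$$

This proves (ii). *Q.E.D.*

### C.3 Proof of Proposition 3

Fix $v\in\mathcal V$ and $r\le\min\{\gamma/4,1/2\}$ with $16r/\gamma\le\zeta$. Apply Lemma 2 with $\hat g^x=g^{x,q^*}$. By (4), the left-hand side of (6) is zero, and we can take $K=C_1/d(q^*)$ with $C_1\ge1$ independent of $q^*$ and $\sigma$.

Let $c=r^2/(2C_1^2)$. If $h\le c\,d(q^*)^2$, then $\delta\ge1/2$ and $hK^2/\delta\le r^2$, as the lemma requires. *Q.E.D.*

### C.4 Proof of Proposition 4

By Assumption 1, $q_\theta(x)\notin S_{(i,\theta')}(x)$ for $\theta'\ne\theta$. Together with the condition on $\Delta$, this gives $d(q^\varepsilon)\ge c_1|\varepsilon|$ for some $c_1>0$ and all small $\varepsilon$. Part (ii) now follows from Proposition 3.

For part (i), note that under $q^\varepsilon$ we have $D_\theta(x)=O(\varepsilon^2)$, while $D_{\theta'}(x)$ stays away from zero for $\theta'\neq\theta$. So Proposition 1 applies to every player for large $k$, and its error term vanishes. Hence every attainable $\sigma$ satisfies $U_i(\sigma,q_\theta)\ge m_i(q_\theta)$.

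Conversely, let $\sigma$ satisfy these inequalities. The attainable set is closed. So after mixing $\sigma$ with a distribution whose payoff vector is in $\mathcal V_\theta$, we may assume that $(U_i(\sigma,q_\theta))_i\in\mathcal V_\theta$. Choose $v\in\mathcal V$ with $v_{i\theta}=U_i(\sigma,q_\theta)$ for all $i$.

Let $\hat g^x_\iota=g^x_\iota$ if the model in $\iota$ is $\theta$, and $\hat g^x_\iota=g_\iota^{x,q_\theta}$ otherwise. The latter is well defined by the first sentence of this proof. These scores do not depend on $k$. The left-hand side of (6) is zero at $q^*=q_\theta$, so it is $O(|\varepsilon_k|)$ at $q^{\varepsilon_k}$. For any small $r$, Lemma 2 therefore applies for all large $k$, and $\sigma$ is attainable. *Q.E.D.*
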